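# Hazard regression with non compactly supported bases: an elementary proof of the risk bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunel and Comte (2021) bounded the empirical and integrated risks of a least squares estimator of the hazard rate, for right-censored data and an arbitrary estimation support. We give a short, self-contained proof of both bounds, for the same estimator and under the same stability condition. Matrix concentration and matrix perturbation are replaced by a binomial tail estimate for the empirical survival function. The same estimate handles all residual terms. As a by-product, the uniform bound on the basis and one integrability condition are no longer needed, and the remainder is explicit and of order $n^{-4}$.

**Keywords.** Empirical survival function. Hazard rate. Least squares. Projection estimator. Right censoring. Stability condition.

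## 1. Introduction

Let $(X_i)_i$ be i.i.d. nonnegative lifetimes with density $f$ and survival function $S$, and let $(C_i)_i$ be i.i.d. nonnegative censoring times, independent of the lifetimes. The data are

$$Z_i=X_i\wedge C_i,\qquad \delta_i=\mathbf 1_{\{X_i\le C_i\}},\qquad i=1,\dots,n, \tag{1}$$

with $n\ge2$. The aim is to estimate the hazard rate $\lambda=f/S$, taken to be $0$ where $S=0$, on a Borel set $A\subseteq\mathbb R^+$.

Plancade (2011) and Comte *et al.* (2011) studied a least squares contrast for this problem when $A$ is compact. Brunel and Comte (2021) removed compactness, which makes the Laguerre basis available. Their main result is a pair of risk bounds, Propositions 2.1 and 2.2 of their paper. Their proof, the only one we know of, adapts the method developed for ordinary regression by Cohen *et al.* (2013) and Comte and Genon-Catalot (2020). It controls the empirical Gram matrix by the matrix Chernoff inequality of Tropp (2012), and the trimming of the estimator by a perturbation result for inverse matrices. The empirical projection of the bias and the residual terms of each risk are then bounded separately.

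We use a feature of the hazard problem that ordinary regression lacks. The empirical norm is itself a weighted $\mathbb L^2(dx)$ norm, and its weight is the empirical survival function of the $Z_i$'s. To compare it with the theoretical norm, it is enough to compare two monotone functions and integrate. This comparison has to be checked only at the $n$ data points, where it is a binomial tail bound. It remains valid conditionally on any one observation, so every residual term reduces to an expectation that is already known.

Several ingredients are classical. Multiplicative comparisons of empirical and true distribution functions can be found in Wellner (1978). They also follow from relative deviation inequalities of Vapnik–Chervonenkis type, see Anthony and Shawe-Taylor (1993) and Portier (2026). Our Lemma 4.1 is an elementary conditional variant. Lemma 4.2 is the isometry for counting process martingales (Andersen *et al.*, 1993), which Brunel and Comte also check directly. Centering the bias contribution by orthogonality is an idea of Cohen *et al.* (2013). It is well known that least squares needs only a lower bound on the empirical norm, see for instance Oliveira (2016). For ridge regression, Mourtada and Rosasco (2022) avoid matrix concentration by a different argument, based on exchangeability. Our contribution is the reduction of the hazard bounds to one conditional scalar inequality. None of the cited results is used in the proofs.

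Section 2 defines the estimator, states the bounds and compares them with the original ones. Section 3 contains a few remarks, and Section 4 contains the proofs.

## 2. Least squares hazard estimation under right censoring

Write $S_Z(x)=\mathbb P(Z_1>x)$, $\widehat S_{Z,n}(x)=n^{-1}\sum_{i=1}^n\mathbf 1_{\{Z_i>x\}}$ and $\lambda_A=\lambda\mathbf 1_A$. Integrals are taken with respect to Lebesgue measure, over $\mathbb R^+$ unless otherwise indicated. We set

$$\|t\|^2=\int t^2,\qquad \|t\|_{S_Z}^2=\int t^2S_Z,\qquad \|t\|_n^2=\int t^2\widehat S_{Z,n}=\frac1n\sum_{i=1}^n\int_0^{Z_i}t^2,$$

and denote the last two scalar products by $\langle\cdot,\cdot\rangle_{S_Z}$ and $\langle\cdot,\cdot\rangle_n$. For vectors, $|a|$ is the Euclidean norm, $a\cdot b$ is the scalar product, and $\bar\xi=n^{-1}\sum_{i=1}^n\xi_i$. The operator norm of a matrix is $\|\cdot\|_{\rm op}$.

Fubini's theorem gives $\mathbb E\|t\|_n^2=\|t\|_{S_Z}^2$. Since $f(x)\mathbb P(C_1\ge x)=\lambda(x)S_Z(x)$ almost everywhere, it also gives

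$$\mathbb E[\delta_1u(Z_1)]=\int u\lambda S_Z=\mathbb E\int_0^{Z_1}u\lambda \tag{2}$$

whenever $u\geq0$ or $\int|u|\lambda S_Z<+\infty$.

### 2.1. The estimator

Let $\varphi_0,\dots,\varphi_{m-1}$ be orthonormal in $\mathbb L^2(A,dx)$ and zero outside $A$, and let $S_m$ be their span. Consider the $m\times m$ matrices

$$\widehat\Psi_{m,Z}=\big(\langle\varphi_j,\varphi_k\rangle_n\big)_{j,k},\qquad \Psi_{m,Z}=\big(\langle\varphi_j,\varphi_k\rangle_{S_Z}\big)_{j,k},\qquad \Psi_{m,\lambda S_Z}=\Big(\int\varphi_j\varphi_k\lambda S_Z\Big)_{j,k}.$$

When $\widehat\Psi_{m,Z}$ is invertible, the contrast $\gamma_n(t)=\|t\|_n^2-\frac2n\sum_{i=1}^n\delta_it(Z_i)$ has a unique minimizer $\widehat\lambda_m$ on $S_m$. It is characterized by

$$\langle\widehat\lambda_m,t\rangle_n=\frac1n\sum_{i=1}^n\delta_it(Z_i)\qquad\text{for all }t\in S_m. \tag{3}$$

Put

$$\mathfrak c=\frac{3\log(3/2)-1}{10},\qquad K=\frac{\mathfrak c}{2}\,\frac n{\log n},\qquad \Lambda_m=\big\{\|\widehat\Psi_{m,Z}^{-1}\|_{\rm op}\le 2K\big\},$$

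where the norm is $+\infty$ if the matrix is singular. The trimmed estimator of Brunel and Comte is $\tilde\lambda_m=\widehat\lambda_m$ on $\Lambda_m$ and $\tilde\lambda_m=0$ on $\Lambda_m^c$. All we need to know about $\mathfrak c=0.0216\ldots$ is that $0<\mathfrak c\le1/45$.

### 2.2. Bounds on the empirical and integrated risks

We assume that

$$\int_A\lambda^2S_Z<+\infty\qquad\text{and}\qquad\int\varphi_j^2\lambda S_Z<+\infty,\quad j=0,\dots,m-1. \tag{4}$$

These conditions say only that the bias and variance terms below are finite. The stability condition is

$$\Psi_{m,Z}\text{ is invertible and }\ \|\Psi_{m,Z}^{-1}\|_{\rm op}\le K=\frac{\mathfrak c}{2}\,\frac n{\log n}. \tag{5}$$

**Proposition 2.1.** *Under (4) and (5),*

$$\mathbb E\|\tilde\lambda_m-\lambda_A\|_n^2\le\inf_{t\in S_m}\|t-\lambda_A\|_{S_Z}^2+2\,\frac{{\rm Tr}(\Psi_{m,Z}^{-1}\Psi_{m,\lambda S_Z})}{n}+\frac{2\|\lambda_A\|_{S_Z}^2}{n^4}. \tag{6}$$

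**Proposition 2.2.** *Under (4) and (5),*

$$\mathbb E\|\tilde\lambda_m-\lambda_A\|_{S_Z}^2\le\Big(1+\frac{4\mathfrak c}{\log n}\Big)\inf_{t\in S_m}\|t-\lambda_A\|_{S_Z}^2+8\,\frac{{\rm Tr}(\Psi_{m,Z}^{-1}\Psi_{m,\lambda S_Z})}{n}+\frac{2\|\lambda_A\|_{S_Z}^2}{n^4}. \tag{7}$$

### 2.3. Comparison with the original statements

Brunel and Comte assume (5), the first part of (4), and

$$L(m):=\sup_{x\in A}\sum_{j=0}^{m-1}\varphi_j^2(x)\le n.$$

The last condition implies the second part of (4), because $\int\lambda S_Z=\mathbb E\delta_1\le1$. For the empirical risk they also require $\int_A\lambda^2\sqrt{S_Z}<+\infty$. They obtain (6) and (7) with remainders $\mathcal C_1/n$ and $\mathcal C_2/n$, and with $8\mathfrak c$ in place of $4\mathfrak c$. Both of their propositions therefore follow in full, with $\mathcal C_1=\mathcal C_2=2\|\lambda_A\|_{S_Z}^2$.

The change from $8\mathfrak c$ to $4\mathfrak c$ is only bookkeeping. The integrability assumption, however, is strictly weaker. For example, take no censoring and $S(x)=(1-x)^2$ on $A=[0,1)$. Then $\lambda^2S_Z=4$ is integrable on $A$, while $\lambda^2\sqrt{S_Z}=4/(1-x)$ is not.

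## 3. Concluding remarks

The event $\Omega$ used below depends neither on the basis nor on $m$. Hence the dimensional factor of the matrix Chernoff inequality never appears. Moreover, with probability at least $1-2n^{-4}$, no trimming occurs in any of the models satisfying (5), however many there are. This may help in the study of model selection, which we do not address.

The argument relies on the empirical norm having a monotone weight with respect to Lebesgue measure. It does not apply to ordinary regression, where the empirical norm is a sum of point evaluations.

## 4. Proofs

### 4.1. Proof of Proposition 2.1

Consider the event

$$\Omega=\Big\{\widehat S_{Z,n}(x)\ge\frac56S_Z(x)-\frac1{6K}\ \text{ for all }x\ge0\Big\}. \tag{8}$$

We use two lemmas, proved in Sections 4.2 and 4.3.

**Lemma 4.1.** *If $W=n^{-1}\sum_{k=1}^nw(Z_k,\delta_k)$ with $w\ge0$ measurable, then $\mathbb E[W\mathbf 1_{\Omega^c}]\le2n^{-4}\,\mathbb EW$.*

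**Lemma 4.2.** *Under (4), for $t\in S_m$, the variable $\delta_1t(Z_1)-\int_0^{Z_1}t\lambda$ has mean $0$ and variance $\int t^2\lambda S_Z$.*

**(i) Comparison of the norms.** Condition (5) means that $\|t\|^2\le K\|t\|_{S_Z}^2$ for all $t\in S_m$. Likewise, $\Lambda_m$ is the event that $\|t\|^2\le2K\|t\|_n^2$ for all $t\in S_m$. Multiply the inequality in (8) by $t^2(x)$ and integrate. On $\Omega$ we get, for all $t\in S_m$,

$$\|t\|_n^2\ge\frac56\|t\|_{S_Z}^2-\frac{\|t\|^2}{6K}\ge\frac23\|t\|_{S_Z}^2\ge\frac{\|t\|^2}{2K}.$$

In particular $\Omega\subseteq\Lambda_m$. On all of $\Lambda_m$ we have $\|t\|_{S_Z}^2\le\|t\|^2\le n\|t\|_n^2$, since $2K\le n$. Setting $\rho=3/2$ on $\Omega$ and $\rho=n$ on $\Omega^c$, we obtain

$$\|t\|_{S_Z}^2\le\rho\,\|t\|_n^2\qquad\text{on }\Lambda_m,\text{ for all }t\in S_m. \tag{9}$$

In expectation, $\rho$ can be treated as the constant $2$. Indeed, let $\xi_i=\xi(Z_i,\delta_i)$ be centered square-integrable vectors. Then $\mathbb E|\bar\xi|^2=\mathbb E|\xi_1|^2/n$. Also $|\bar\xi|^2\le n^{-1}\sum_i|\xi_i|^2$, and Lemma 4.1 applies to this average. As $n\ge2$, we get for $r=1,2$

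$$\mathbb E\big[\rho^r|\bar\xi|^2\big]\le\Big(\frac{(3/2)^r}{n}+\frac{2n^r}{n^4}\Big)\mathbb E|\xi_1|^2\le\frac{2^r}{n}\,\mathbb E|\xi_1|^2. \tag{10}$$

**(ii) The noise.** The functions $\psi_j=\sum_k[\Psi_{m,Z}^{-1/2}]_{j,k}\varphi_k$ form an orthonormal basis of $S_m$ for $\langle\cdot,\cdot\rangle_{S_Z}$. Put

$$U_i=\Big(\delta_i\psi_j(Z_i)-\int_0^{Z_i}\psi_j\lambda\Big)_{0\le j\le m-1}.$$

By Lemma 4.2, these vectors are centered and

$$\mathbb E|U_1|^2=\sum_j\int\psi_j^2\lambda S_Z={\rm Tr}(\Psi_{m,Z}^{-1}\Psi_{m,\lambda S_Z}). \tag{11}$$

**(iii) The empirical risk.** Let $p$ be the orthogonal projection of $\lambda_A$ on $S_m$ for $\langle\cdot,\cdot\rangle_{S_Z}$, and let $g=\lambda_A-p$. Then

$$\mathbb E\|g\|_n^2=\|g\|_{S_Z}^2=\inf_{t\in S_m}\|t-\lambda_A\|_{S_Z}^2.$$

On $\Lambda_m$, write $d=\widehat\lambda_m-p=\sum_ja_j\psi_j$, so that $\|d\|_{S_Z}=|a|$. Taking $t=d$ in (3) and (9) gives

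$$\langle\widehat\lambda_m-\lambda_A,d\rangle_n=a\cdot\bar U,\qquad \|d\|_n^2\ge|a|^2/\rho. \tag{12}$$

Expand $\|g\|_n^2$ using $g=d-(\widehat\lambda_m-\lambda_A)$. Since $2a\cdot\bar U\le|a|^2/\rho+\rho|\bar U|^2$, we find that on $\Lambda_m$

$$\|\widehat\lambda_m-\lambda_A\|_n^2=\|g\|_n^2+2a\cdot\bar U-\|d\|_n^2\le\|g\|_n^2+\rho|\bar U|^2.$$

On $\Lambda_m^c\subseteq\Omega^c$ the estimator is zero. Hence, almost surely,

$$\|\tilde\lambda_m-\lambda_A\|_n^2\le\|g\|_n^2+\rho|\bar U|^2+\|\lambda_A\|_n^2\mathbf 1_{\Omega^c}.$$

Take expectations. The second term is bounded by (10) with $r=1$ and (11), and the third by Lemma 4.1 with $W=\|\lambda_A\|_n^2$. This proves (6). □

### 4.2. Proof of Lemma 4.1

Suppose that the inequality in (8) fails at $x$. Then $\widehat S_{Z,n}(x)<1$, so there is a largest observation $Z_i\le x$. Since $\widehat S_{Z,n}(Z_i)=\widehat S_{Z,n}(x)$ and $S_Z(Z_i)\ge S_Z(x)$, the inequality also fails at $Z_i$. Thus $\Omega^c=\bigcup_{i=1}^nF_i$, where $F_i$ is the event that it fails at $Z_i$.

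Fix $i$ and $k$, possibly equal. Condition on the observations with these indices, and put $s=S_Z(Z_i)$. Among $n-2$ fixed other indices $\ell$, let $B$ count those with $Z_\ell>Z_i$. Then $B\le n\widehat S_{Z,n}(Z_i)$, and $B$ is conditionally binomial with parameters $n-2$ and $s$. As $1-e^{-1/3}\ge5/18$, the conditional mean of $e^{-B/3}$ is

$$\big(1-s(1-e^{-1/3})\big)^{n-2}\le e^{-5(n-2)s/18}.$$

On $F_i$ we have $B<5ns/6-n/(6K)$. By Markov's inequality, the conditional probability of $F_i$ is therefore at most

$$\exp\Big(\frac{5ns}{18}-\frac n{18K}-\frac{5(n-2)s}{18}\Big)\le e^{5/9}\,n^{-1/(9\mathfrak c)}\le2n^{-5}.$$

It follows that $\mathbb P(F_i\mid Z_k,\delta_k)\le2n^{-5}$, and summing over $i$ gives $\mathbb P(\Omega^c\mid Z_k,\delta_k)\le2n^{-4}$. Multiply by $w(Z_k,\delta_k)$, take expectations and average over $k$. □

### 4.3. Proof of Lemma 4.2

By (2) and (4), $\mathbb E[\delta_1t^2(Z_1)]=\int t^2\lambda S_Z<+\infty$. By the Cauchy–Schwarz inequality,

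$$\mathbb E\Big[\Big(\int_0^{Z_1}|t|\lambda\Big)^2\Big]\le\|t\|^2\|\lambda_A\|_{S_Z}^2<+\infty.$$

With $H(z)=\int_0^zt\lambda$, we may therefore apply (2) to $u=t$ and to $u=tH$. The first choice shows that $\delta_1t(Z_1)-H(Z_1)$ is centered. The second gives

$$2\,\mathbb E[\delta_1t(Z_1)H(Z_1)]=\mathbb E\int_0^{Z_1}2HH'=\mathbb E[H^2(Z_1)].$$

When $\mathbb E[(\delta_1t(Z_1)-H(Z_1))^2]$ is expanded, these two terms cancel and only $\mathbb E[\delta_1t^2(Z_1)]$ remains. □

### 4.4. Proof of Proposition 2.2

We keep the notation of Section 4.1 and put $R_i=\big(\int_0^{Z_i}g\psi_j\big)_{0\le j\le m-1}$. These vectors are centered, because $\langle g,\psi_j\rangle_{S_Z}=0$. By the Cauchy–Schwarz inequality and (5),

$$\mathbb E|R_1|^2=\mathbb E\sup_{t\in S_m,\ \|t\|_{S_Z}=1}\Big(\int_0^{Z_1}gt\Big)^2\le K\,\mathbb E\int_0^{Z_1}g^2=K\|g\|_{S_Z}^2. \tag{13}$$

On $\Lambda_m$, the identity $d=(\widehat\lambda_m-\lambda_A)+g$ and (12) give

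$$|a|^2/\rho\le\|d\|_n^2=a\cdot(\bar U+\bar R),$$

so $|a|\le\rho|\bar U+\bar R|$. Moreover $\|\widehat\lambda_m-\lambda_A\|_{S_Z}^2=\|g\|_{S_Z}^2+|a|^2$ by Pythagoras' theorem. As the estimator is zero on $\Lambda_m^c\subseteq\Omega^c$, we have almost surely

$$\|\tilde\lambda_m-\lambda_A\|_{S_Z}^2\le\|g\|_{S_Z}^2+\rho^2|\bar U+\bar R|^2+\|\lambda_A\|_{S_Z}^2\mathbf 1_{\Omega^c}.$$

Lemma 4.1 with $W=1$ gives $\mathbb P(\Omega^c)\le2n^{-4}$. By (10) with $r=2$, (11) and (13),

$$\mathbb E\big[\rho^2|\bar U+\bar R|^2\big]\le\frac8n\big(\mathbb E|U_1|^2+\mathbb E|R_1|^2\big)\le8\,\frac{{\rm Tr}(\Psi_{m,Z}^{-1}\Psi_{m,\lambda S_Z})}{n}+\frac{4\mathfrak c}{\log n}\|g\|_{S_Z}^2.$$

This proves (7). □

## References

[1] Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer, New York.

[2] Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. *Discrete Appl. Math.* **47**, 207-217.

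[3] Brunel, E. and Comte, F. (2021). Hazard regression with noncompactly supported bases. *Canad. J. Statist.* **49**, 1273-1297. Statements and numbering are quoted from the preprint version, hal-02615228.

[4] Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13**, 819-834. Correction: **19** (2019), 239.

[5] Comte, F., Gaïffas, S. and Guilloux, A. (2011). Adaptive estimation of the conditional intensity of marker-dependent counting processes. *Ann. Inst. Henri Poincaré Probab. Stat.* **47**, 1171-1196.

[6] Comte, F. and Genon-Catalot, V. (2020). Regression function estimation as a partly inverse problem. *Ann. Inst. Statist. Math.* **72**, 1023-1054.

[7] Mourtada, J. and Rosasco, L. (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.

[8] Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* **166**, 1175-1194.

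[9] Plancade, S. (2011). Model selection for hazard rate estimation in presence of censoring. *Metrika* **74**, 313-347.

[10] Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

[11] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

[12] Wellner, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete* **45**, 73-88.
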